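# AVERAGED STOCHASTIC APPROXIMATION WITHOUT A HÖLDER CONDITION: ALMOST EVERY ROOT AND THE CRITICAL GAIN $t^{-1}\ln t$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Polyak–Juditsky theorem requires a power bound on the linearization error at the root. For the equation $\Phi(x)=b$, with an arbitrary Borel function $\Phi$ and almost every $b$, this requirement is removed at the cost of a set of sample sizes. Suppose that the process converges, the derivative at the root exists and is stable, and the gains are regular. Suppose also that the martingale noise has a nondegenerate limit covariance and a square integrable tail majorant. Then the average has the optimal normal limit outside a set of sample sizes described by a series test. The test is exact, and the exceptional set is guaranteed to have logarithmic density zero if and only if $\gamma_t=O(t^{-1}\ln t)$. A version with smaller gains holds under the original noise conditions. Applications are given to convex minimization and quantile estimation.

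**Key words.** stochastic approximation, averaging, asymptotic efficiency, quantitative differentiation

**AMS subject classifications.** 62L20, 60F05, 42B25, 90C15

## 1. Introduction

The Robbins–Monro method [16] finds a root $x^*$ of a function $R$ observed with noise. Ruppert [19] and Polyak [14] discovered that averaging its iterates gives the optimal accuracy without an estimate of $G=R'(x^*)$. The general result is Theorem 2 of Polyak and Juditsky [15]. Besides conditions on stability, noise, and the regularity of the gains $\gamma_t$, it requires that, for some $0<\lambda\le1$ and all $x$ near $x^*$,

$$|R(x)-G(x-x^*)|\le K|x-x^*|^{1+\lambda},\qquad \sum_t\gamma_t^{(1+\lambda)/2}t^{-1/2}<\infty. \tag{1}$$

The limit law depends on $R$ only through $G$. Lipschitz functions, monotone operators, and distribution functions have a derivative almost everywhere, but they need not satisfy (1).

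The theorem has since been extended to Markov noise [6], [10], manifolds of roots [3], and nonsmooth problems with a smooth active manifold [2]. These extensions use a remainder estimate like (1), or assume directly that the first $n$ linearization errors have total size $o_P(\sqrt n)$. At a root with only directional derivatives, a constant gain $\gamma$ can produce a bias of order $\sqrt\gamma$ [22], [23]. Averaging can be suboptimal even when the derivative is continuous [5]. The known remedy for a lack of quantitative smoothness is to change the algorithm, by variance reduction [5] or by estimating the slope [9].

We keep the original algorithm and ask what it achieves when (1) is deleted. For the equation $\Phi(x)=b$ and almost every $b$, differentiability at the root turns out to suffice, except on a set of sample sizes whose possible size we determine exactly. For $\gamma_t=t^{-1}\ln t$ this set has logarithmic density zero. In contrast, for $\gamma_t=t^{-1}\ln^{1+\delta}t$, $\delta>0$, and for the customary gains $t^{-\alpha}$, $1/2<\alpha<1$, there is a Lipschitz, strongly monotone $\Phi$ for which the normalized error diverges for *every* $b$. We also prove that neither the exceptional values of $b$ nor the exceptional sample sizes can be omitted. We know of no earlier result of this kind.

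The proof compares $R$ with a different linear function at each scale. By an argument due to Stein and Zygmund [20] and Dorronsoro [4], the mean square errors of these approximations are summable over scales at almost every point of differentiability. The main probabilistic step shows that errors measured with respect to Lebesgue measure control the algorithm. This holds even if the noise is discrete, has only two moments, and has a covariance that converges at no specified rate.

Section 2 extends the theorem of [15] at a fixed root. Section 3 contains the main theorem and its converse. Sections 4 and 5 treat stochastic optimization and quantile estimation. All proofs are in the Appendix.

## 2. Problem with a fixed root

Let $R:\mathbb R^N\to\mathbb R^N$ be a Borel function with $R(x^*)=0$. Starting from a nonrandom $x_0$, define

$$x_t=x_{t-1}-\gamma_t\big(R(x_{t-1})+\xi_t\big),\qquad \bar x_n=\frac1n\sum_{i=0}^{n-1}x_i. \tag{2}$$

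The noise is adapted to a filtration $(\mathfrak F_t)$. We write $E_{t-1}=E(\cdot\,|\mathfrak F_{t-1})$ and always suppose that $E_{t-1}\xi_t=0$.

*Assumption 2.1.* The derivative $G=R'(x^*)$ exists, its eigenvalues have positive real parts, and $x_t\to x^*$ almost surely.

*Assumption 2.2.* The gains are positive, nonrandom, and eventually nonincreasing. Moreover, $\gamma_t\to0$ and $\gamma_{t+1}^{-1}-\gamma_t^{-1}\to0$.

We use one of two conditions on the noise. In both, $\varepsilon>0$ is a constant.

*Assumption 2.3.* We have $E_{t-1}|\xi_t|^2\le K$ on $\{|x_{t-1}-x^*|\le\varepsilon\}$, and $n^{-1/2}\sum_{t\le n}\xi_t\xrightarrow{D}N(0,S)$.

*Assumption 2.4.* Almost surely, $E_{t-1}\xi_t\xi_t^T\to S$, where $S>0$ is nonrandom. There is a random variable $\zeta\ge0$ with $E\zeta^2<\infty$ such that, on $\{|x_{t-1}-x^*|\le\varepsilon\}$,

$$P(|\xi_t|>s\,|\mathfrak F_{t-1})\le P(\zeta>s)\quad\text{for all }s.$$

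*Commentary.* The convergence of $x_t$ and Assumption 2.3 are derived in [15] from the hypotheses of its Theorem 2. Assumption 2.4 implies Assumption 2.3 by the martingale central limit theorem [8]. It holds for independent, identically distributed noise with a finite, nonsingular covariance.

Decrease $\varepsilon$ so that $|R(x^*+x)-Gx|\le|x|$ for $|x|\le\varepsilon$, and fix any $L\ge3$. Put

$$R_r(z)=r^{-1}R(x^*+rz),\qquad \|g\|_*^2=\int|g(z)|^2e^{-|z|}\,dz .$$

We measure the nonlinearity of $R$ at the scale $r$ in two ways. The uniform defect is

$$\beta(r)=\min_{A\in\mathbb R^{N\times N}}\ \sup_{|z|\le\varepsilon/r}\frac{|R_r(z)-Az|}{1+|z|^2}.$$

The mean square defect $\omega(r)$ is the infimum of $\|g\|_*$ over all matrices $A$ and all $L$-Lipschitz functions $g\ge0$ on $\mathbb R^N$ such that

$$|R_r(z)-Az|\le g(z)\quad\text{for }|z|\le\varepsilon/r. \tag{3}$$

Under Assumption 2.4 we also put

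$$\tau(r)=r^{1/2}+r^{-2}E\min\{(r\zeta)^{5/2},\,r\zeta\}.$$

Summation of two geometric series gives

$$\sum_{j\ge0}\tau(2^{-j})\le K(1+E\zeta^2). \tag{4}$$

Finally, let $h_t$ be the integer power of two with $h_t/2<\sqrt{\gamma_t}\le h_t$. For a function $d$ of the scale, write

$$\Lambda_n(d)=n^{-1/2}\sum_{t\le n}h_t\,d(h_t).$$

**THEOREM 1.** *Let Assumptions 2.1 and 2.2 hold. Let $n\to\infty$ along a set of integers, and suppose that either*

(a) *Assumption 2.3 holds and $\Lambda_n(\beta)\to0$ along this set, or*

(b) *Assumption 2.4 holds and $\Lambda_n(\omega+\tau)\to0$ along this set.*

*Then, along the same set, $\sqrt n(\bar x_n-x^*)+G^{-1}n^{-1/2}\sum_{t\le n}\xi_t\to0$ in probability, and*

$$\sqrt n(\bar x_n-x^*)\xrightarrow{D}N(0,V),\qquad V=G^{-1}S(G^{-1})^T. \tag{5}$$

Under (1) we have $\beta(r)\le Kr^\lambda$, and $\Lambda_n(\beta)\to0$ by Kronecker's lemma. Thus part (a) contains Theorem 2 of [15] for nonincreasing gains.

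The freedom to vary $A$ with $r$ already enlarges the class of functions. For example, let $R(x)=x+x/\ln\ln(1/|x|)$ near zero. Then (1) fails for every $\lambda$, but $\beta(r)=O(1/\ln(1/r))$. Hence $\Lambda_n(\beta)\to0$ along all integers when $\gamma_t=t^{-1}\ln(t+1)$.

## 3. Problem with almost every right-hand side

We now consider the family of equations $\Phi(x)=b$, so that $R=\Phi-b$.

*Assumption 3.1.* The gains are positive and nonrandom. For large $t$, the sequence $t^{1/2}\gamma_t$ is nonincreasing and the sequence $t\gamma_t$ is nondecreasing. Moreover, $t\gamma_t\to\infty$.

*Commentary.* This implies Assumption 2.2, since $0\le\gamma_{t+1}^{-1}-\gamma_t^{-1}\le(t\gamma_t)^{-1}$ for large $t$. It admits $t^{-\alpha}$ for $1/2\le\alpha<1$, $t^{-1}\ln^ct$ for $c>0$, and $t^{-1}\ln\ln t$. Gains with iterated logarithms were introduced by Koval and Schwabe; see [12].

Put $I_k=\{2^k,\dots,2^{k+1}-1\}$ and $a_k=2^k\gamma_{2^k}$. Call a set $\mathcal E$ of positive integers *$p$-thin* if

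$$\sum_{k:\ I_k\cap\mathcal E\ne\emptyset}a_k^{-p}<\infty, \tag{6}$$

and *thin* if it is $1$-thin. The logarithmic density of $\mathcal E$ is the limit of $(\ln n)^{-1}\sum_{t\in\mathcal E,\,t\le n}t^{-1}$, when this limit exists.

If $(t\gamma_t)^p=O(\ln t)$, the indices $k$ in (6) satisfy $\sum 1/k<\infty$, and so have density zero. In that case every $p$-thin set has logarithmic density zero.

**THEOREM 2.** *For every Borel function $\Phi:\mathbb R^N\to\mathbb R^N$ there is a Lebesgue null set $\mathcal Z$, depending only on $\Phi$, with the following property. Let $b\notin\mathcal Z$, and let Assumptions 2.1 and 3.1 hold for $R=\Phi-b$.*

(a) *Under Assumption 2.3, relation (5) holds as $n\to\infty$ outside a nonrandom $(1+N/2)$-thin set.*

(b) *Under Assumption 2.4, relation (5) holds as $n\to\infty$ outside a nonrandom thin set. In particular, if $\gamma_t=O(t^{-1}\ln t)$, it holds along a set of logarithmic density one.*

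(c) *Let Assumption 2.4 hold with $E\zeta^2\sqrt{\ln(2+\zeta)}<\infty$, and let $\gamma_t=O(t^{-1}\ln t)$. Suppose that $\Phi$ is locally Lipschitz and that, for every smooth, compactly supported $\chi$, the Fourier transform of $\chi\Phi$ satisfies*

$$\int|\widehat{\chi\Phi}(\theta)|^2|\theta|^2\ln(2+|\theta|)\,d\theta<\infty .$$

*Then (5) holds along all integers.*

The exceptional sample sizes may depend on $b$. Part (a) uses only the noise conditions of [15], and with $\gamma_t=t^{-1}\ln\ln t$ it gives logarithmic density one in every dimension. In part (c), the integral without the logarithm is finite for every locally Lipschitz $\Phi$.

For large gains the set of all integers is thin, and part (b) says nothing. The next theorem shows that this reflects the behavior of the algorithm.

**THEOREM 3.** *Let Assumption 3.1 hold, let $N=9$, and let the $\xi_t$ be independent $N(0,I)$ vectors.*

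(a) *For every infinite thin set $\mathcal E$ there is a Lipschitz, strongly monotone $\Phi$ such that, for every $b$ and $x_0$,*

$$\sqrt n\,|\bar x_n-x^*|\to\infty\quad\text{in probability as }n\to\infty,\ n\in\mathcal E .$$

*For this $\Phi$, Assumptions 2.1 and 2.4 hold for almost every $b$.*

(b) *There is a continuously differentiable, Lipschitz, strongly monotone $\Phi$ for which, at $b=0$, Assumptions 2.1 and 2.4 hold and the same divergence occurs along all integers.*

**COROLLARY.** *Let Assumption 3.1 hold. Consider the assertion that, for every $N$, every Borel $\Phi$, and almost every $b$, Assumptions 2.1 and 2.4 imply (5) along a set of logarithmic density one. This assertion is true if and only if*

$$\gamma_t=O(t^{-1}\ln t).$$

*The weaker assertion, with convergence along some subsequence, is true if and only if $\sum_t(t^2\gamma_t)^{-1}=\infty$.*

Failure at a single root, as in Theorem 3(b), is the phenomenon observed in [5]. We include it to show that $\mathcal Z$ is needed. Theorem 3(a) gives failure at all roots simultaneously, on any prescribed thin set.

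In particular, take the gain $t^{-1}\ln(t+1)$ and a function from Theorem 3(a). No theorem that concludes (5) along all integers can apply to it for any $b$. Theorem 2(b) applies to it for almost every $b$.

## 4. Stochastic optimization

Consider the minimization of $f(x)-b^Tx$ by algorithm (2) with $R=\nabla f-b$.

*Assumption 4.1.* The function $f:\mathbb R^N\to\mathbb R$ is convex and has a Lipschitz gradient.

*Assumption 4.2.* The $\xi_t$ are independent and identically distributed, with mean zero and finite covariance $S>0$.

**THEOREM 4.** *Let Assumptions 4.1 and 4.2 hold, and let $\gamma_t=\gamma t^{-1}\ln(t+1)$ with $\gamma>0$. For almost every $b$ for which the minimum is attained, the minimizer $x^*$ is unique and $G=\nabla^2f(x^*)$ exists and is positive definite. For these $b$, $\bar x_n\to x^*$ almost surely, and (5) holds along a set of logarithmic density one.*

The corresponding result of [15] assumes strong convexity and a continuous Hessian, and its proof also uses a power bound on the Taylor remainder. Theorem 4 assumes none of these. Generic linear perturbations are also the natural setting for the active manifold theory of [2], but no such structure is required here.

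## 5. Estimation of quantiles

Let $Y_1,Y_2,\dots$ be independent real observations with a common density $p$. To estimate the quantile $x^*$ of level $b$, we average the iterates

$$x_t=x_{t-1}-\gamma t^{-1}\ln(t+1)\,\big(I(Y_t\le x_{t-1})-b\big),\qquad\gamma>0 .$$

**THEOREM 5.** *For every density $p$ and almost every $b\in(0,1)$, we have $p(x^*)>0$ and $\bar x_n\to x^*$ almost surely. For these $b$, along a set of logarithmic density one,*

$$\sqrt n(\bar x_n-x^*)\xrightarrow{D}N\big(0,\ b(1-b)/p(x^*)^2\big).$$

This is the limit variance of the sample quantile. The density may be discontinuous everywhere and unbounded on every interval.

## Appendix

The letters $K$ and $c$ denote positive constants whose values may change. Constants denoted by $K_0$ depend only on $N$, $G$, and $S$. We put $[f]=\sup|f(z)-f(z')|/|z-z'|^{1/2}$ and

$$\mathcal N(v)=\|\nabla v\|_\infty+\|\nabla^2v\|_\infty+[\nabla^2v].$$

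In Lemmas 2 and 3 and the proofs of Theorems 1 and 2, the scale $r$ runs over integer powers of two.

We begin with two analytic lemmas. The estimates in the first are known [1], [11]. We prove them because we need their uniformity in $A$.

**LEMMA 1.** *Let $S>0$ and $\kappa\in[1/4,1]$, and let $A$ lie in a sufficiently small neighborhood of $G$. Let $\nu$ be the invariant Gaussian law of the operator*

$$\mathcal Lv=\tfrac\kappa2\operatorname{tr}(S\nabla^2v)-(Az)^T\nabla v,$$

*and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. For every bounded $f$ with $[f]<\infty$, the equation $\mathcal Lv=\nu(f)-f$ has a solution with*

$$\mathcal N(v)\le K_0[f],\qquad\|\nabla v\|_\nu+\|\nabla^2v\|_\nu\le K_0\|f\|_\nu .$$

*Proof of Lemma 1.* The semigroup of $\mathcal L$ is $P_sf(z)=Ef(e^{-sA}z+Y_s)$. Here $Y_s$ is a centered Gaussian vector whose covariance has eigenvalues comparable to $\min(s,1)$, uniformly in $A$ and $\kappa$. Differentiation of its density gives

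$$\|\nabla^jP_sf\|_\infty\le K_0e^{-cs}\min(s,1)^{1/4-j/2}[f],\qquad j=1,2,3.$$

Also $|P_sf(z)-\nu(f)|\le K_0e^{-cs}(1+|z|)[f]$. Hence $v=\int_0^\infty(P_sf-\nu(f))\,ds$ solves the equation, and its first two derivatives are bounded by $K_0[f]$. To bound $[\nabla^2v]$, take $|z-z'|\le1$ and split the integral at $s=|z-z'|^2$. Use the estimate with $j=2$ below that point and the estimate with $j=3$ above it.

For the second inequality we may assume, by mollification and Fatou's lemma, that $f$ has bounded derivatives of all orders. The same is then true of $v$, and $\nu(v)=0$. The identity $\nu(\mathcal L(v^2))=0$ and the Gaussian Poincaré inequality give

$$\kappa\,\nu(\nabla v^TS\nabla v)=2\nu(vf)\le K_0\|\nabla v\|_\nu\|f\|_\nu .$$

This bounds $\|\nabla v\|_\nu$. The derivative $v_i=\partial_iv$ satisfies $\mathcal Lv_i=-\partial_if+(A^T\nabla v)_i$, so the same identity gives

$$\kappa\,\nu(\nabla v_i^TS\nabla v_i)\le2\nu(v_i\partial_if)+K_0\|f\|_\nu^2 .$$

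Integrate by parts and use the Gaussian inequality $\||z|v_i\|_\nu\le K_0(\|v_i\|_\nu+\|\nabla v_i\|_\nu)$. The right side is then at most $K_0\|f\|_\nu(\|f\|_\nu+\|\nabla v_i\|_\nu)$, which bounds $\|\nabla v_i\|_\nu$. □

The second lemma combines the $L^2$ case of Dorronsoro's estimate [4] with a splitting argument of the type used in [20].

**LEMMA 2.** *For almost every point $x^*$ of differentiability of $\Phi$, there are $\varepsilon$ and $L$ for which the defects of $R=\Phi-\Phi(x^*)$ satisfy*

$$\sum_{r\le1}\omega(r)^2<\infty,\qquad\sum_{r\le1}\beta(r)^{N+2}<\infty. \tag{A1}$$

*The image under $\Phi$ of the remaining points of differentiability is a null set.*

*Proof of Lemma 2.* For a compactly supported Lipschitz function $\Psi$, scalar or vector valued, put $\Psi_{x,r}(z)=(\Psi(x+rz)-\Psi(x))/r$. Let $A_r(x)$ be the convolution of $\Psi'$ with the $N(0,r^2I)$ density, evaluated at $x$.

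*Part 1.* For almost every $x$, we have $\sum_r\|\Psi_{x,r}-A_r(x)z\|_*^2<\infty$.

*Proof.* The Fourier transform in $x$ of $\Psi_{x,r}(z)-A_r(x)z$ is

$$r^{-1}\big(e^{ir\theta^Tz}-1-ir\theta^Tz\,e^{-r^2|\theta|^2/2}\big)\hat\Psi(\theta).$$

The expression in parentheses is at most $K(1+|z|^2)\min(r^2|\theta|^2,1)$ in modulus. By Plancherel's theorem,

$$\int\|\Psi_{x,r}-A_r(x)z\|_*^2\,dx\le K\int|\hat\Psi(\theta)|^2\min(r^2|\theta|^4,r^{-2})\,d\theta. \tag{A2}$$

The sum over $r$ of the minimum is at most $K|\theta|^2$, and $\Psi'\in L^2$.

*Part 2.* The first relation in (A1) and the statement about the image hold.

*Proof.* For an integer $m\ge1$, consider the points $x$ such that $|\Phi(y)-\Phi(x)|\le m|y-x|$ whenever $|y-x|<1/m$. They form a closed set. Its intersections with closed cubes of diameter less than $1/m$ give, as $m$ varies, countably many compact sets $C$ that cover all points of differentiability. On each $C$ the function $\Phi$ is Lipschitz, so it maps null subsets of $C$ to null sets.

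Fix $C$ and extend $\Phi|_C$ to a compactly supported Lipschitz function $\Psi$. If $\operatorname{dist}(y,C)<1/m$, comparison with a nearest point of $C$ gives $|\Phi(y)-\Psi(y)|\le K\operatorname{dist}(y,C)$. Let $\psi\ge0$ be a compactly supported Lipschitz function equal to the right side for such $y$. For $x=x^*\in C$ and $\varepsilon<1/m$, inequality (3) holds with

$$A=A_r(x),\qquad g=g_r=|\Psi_{x,r}-A_r(x)z|+\psi_{x,r}.$$

The functions $g_r$ vanish at zero and have a common Lipschitz constant $L\ge3$.

Since $\psi(x)=0$, we have $0\le\psi_{x,r}(z)\le\psi_{x,r}(z)+\psi_{x,r}(-z)$. The last sum is unchanged when a linear function is subtracted from $\psi_{x,r}$. Hence $\|\psi_{x,r}\|_*\le2\|\psi_{x,r}-a^Tz\|_*$ for every vector $a$. Part 1, applied to $\Psi$ and to $\psi$, now gives $\sum_r\|g_r\|_*^2<\infty$ for almost every $x\in C$.

*Part 3.* The second relation in (A1) holds at the same points.

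*Proof.* Take $\varepsilon$ to be a power of two, and put $s_r=\max_{|z|\le1}g_r(z)\le L$. We have $g_r\ge s_r/2$ on a ball of radius $s_r/(2L)$ contained in $\{|z|\le2\}$. Therefore $s_r^{N+2}\le K\|g_r\|_*^2$.

For $2r\le\varepsilon$, the identity $R_r(z)=2R_{2r}(z/2)$ gives $\|A_{2r}-A_r\|\le s_r+2s_{2r}$. Consequently, for $i\ge0$ and $|z|\le2^i\le\varepsilon/r$,

$$|R_r(z)-A_rz|\le K2^i\sum_{l=0}^is_{2^lr}.$$

Taking the least such $i$ for each $z$, we obtain, for $r\le\varepsilon$,

$$\beta(r)\le K\sum_{l\ge0:\ 2^lr\le\varepsilon}2^{-l}s_{2^lr}.$$

Young's convolution inequality completes the proof. □

Relations (A1) remain true if $\varepsilon$ is decreased.

**Localization.** Put $\Delta_t=x_t-x^*$, and translate so that $x^*=0$. By Lyapunov's theorem and Assumption 2.1, there are a symmetric matrix $U\ge I$ and a radius $\varepsilon_1\le\varepsilon$ with the following property. If $R(x)$ is replaced by $Gx$ for $|x|>\varepsilon_1$, then for all $x$,

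$$x^TUR(x)\ge c\,x^TUx,\qquad|R(x)|\le K|x|. \tag{A3}$$

The defects $\beta$ and $\omega$ continue to refer to the original $R$.

Let $\delta\in(0,1)$ be a constant, to be chosen in Lemma 3 in terms of $N,G,S$ only. Fix $t_0$. Let $\chi_t$ be the indicator of the event that, for all $t_0\le i\le t$, we have $|\Delta_{i-1}|\le\varepsilon_1$ and, in case (b) of Theorem 1, also $\|E_{i-1}\xi_i\xi_i^T-S\|\le\delta$. This indicator is $\mathfrak F_{t-1}$-measurable. The probability of $\Omega_0=\{\chi_t=1\text{ for all }t\ge t_0\}$ tends to one as $t_0\to\infty$.

Restart (2) at time $t_0-1$ from $\chi_{t_0}\Delta_{t_0-1}$, with the modified $R$ and the noise $\chi_t\xi_t+(1-\chi_t)\xi_t^0$. In case (a) take $\xi^0_t=0$. In case (b) take an independent sequence of bounded, centered, i.i.d. vectors with covariance $S$, on an enlarged probability space.

On $\Omega_0$ the new process and noise coincide with the old ones. Since finitely many terms do not affect Theorem 1, it suffices to prove its expansion for the new process on $\Omega_0$. We keep the notation $\Delta_t,\xi_t$, and allow $K$ to depend on $t_0$ and $\delta$.

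The bounds on the noise now hold at all times $t\ge t_0$. In case (b) the tail majorant becomes $\max(\zeta,K)$, which changes $\tau$ by at most a constant factor.

By (A3), the numbers $u_t=E\Delta_t^TU\Delta_t$ satisfy $u_t\le(1-c\gamma_t)u_{t-1}+K\gamma_t^2$ for large $t$. Since $\gamma_{t-1}/\gamma_t=1+o(\gamma_t)$, we get

$$u_t/\gamma_t\le(1-c\gamma_t/2)\,u_{t-1}/\gamma_{t-1}+K\gamma_t .$$

It follows by induction that

$$E|\Delta_{t-1}|^2+E|\Delta_t|^2\le K\gamma_t. \tag{A4}$$

Next we choose the matrices. In case (a), let $A_r$ attain $\beta(r)$. In case (b), let $(A_r,g_r)$ satisfy (3) with $\|g_r\|_*\le\omega(r)+r$.

For each $\eta\in(0,1)$, differentiability provides $\eta'>0$ such that

$$|R_r(z)-Gz|\le\eta|z|+2(|z|-\eta'/r)_+\quad\text{for }|z|\le\varepsilon/r.$$

The right side is $3$-Lipschitz. Thus $\beta(r)\to0$ and $\omega(r)\to0$ as $r\to0$. Comparison of the two linear approximations on the unit ball then shows that

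$$A_r\to G\quad\text{as }r\to0. \tag{A5}$$

**LEMMA 3.** *In case (b), for all sufficiently small $r$ and every interval $J$ of integers on which $h_t=r$, the localized process satisfies*

$$\sum_{t\in J}E|R(\Delta_{t-1})-A_r\Delta_{t-1}|\le K\big(|J|\,r\,(\omega(r)+\tau(r))+r^{-1}\big).$$

*Proof of Lemma 3.* Splitting $J$ into at most $1+1/\delta$ intervals, we may assume that $|\gamma_t/r^2-\kappa|\le\delta$ on $J$ for some $\kappa\in[1/4,1]$. Put

$$z_t=\Delta_t/r,\qquad \mu(f)=\sum_{t\in J}\gamma_tEf(z_{t-1}),\qquad T=\mu(1),$$

$$w=\omega(r)+r\le1,\qquad D=1+T\tau(r)+Tw^2 .$$

Write $\rho(z)=R_r(z)-A_rz$, where $R_r$ is formed from the modified $R$. By (A4), $\mu(|z|^2)\le KT$. The sum in the lemma is at most $4r^{-1}\mu(|\rho|)$, and $T\le r^2|J|$. So it is enough to prove that

$$\mu(|\rho|)\le K(Tw+D). \tag{A6}$$

*Part 1.* If $\mathcal N(v)<\infty$, then

$$\Big|\mu\big(\tfrac\kappa2\operatorname{tr}(S\nabla^2v)-R_r^T\nabla v\big)\Big|\le K_0\delta\,\mu(|\nabla^2v|)+K\mathcal N(v)D. \tag{A7}$$

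*Proof.* We may assume that $\mathcal N(v)=1$. We have $z_t=z-\gamma_tR_r(z)-\eta_t$, where $z=z_{t-1}$ and $\eta_t=\gamma_t\xi_t/r$. Note that $|\eta_t|\le r|\xi_t|$. Use Taylor's formula when $r|\xi_t|\le1$ and the bound on $\nabla v$ otherwise. This gives

$$v(z_t)-v(z)=-\nabla v(z)^T(\gamma_tR_r(z)+\eta_t)+\tfrac12\eta_t^T\nabla^2v(z)\eta_t\,I(r|\xi_t|\le1)+e_t,$$

where

$$|e_t|\le K\min\{(r|\xi_t|)^{5/2},r|\xi_t|\}+K\gamma_t|z|\,(|\eta_t|+\gamma_t|z|).$$

Tail domination and (A4) give $E|e_t|\le K\gamma_t\tau(r)$. For small $r$, tail domination also gives $E_{t-1}|\xi_t|^2I(r|\xi_t|>1)\le\delta$. Hence

$$\big\|E_{t-1}\eta_t\eta_t^TI(r|\xi_t|\le1)-\gamma_t\kappa S\big\|\le K_0\delta\gamma_t .$$

Take expectations and sum over $J$. The term linear in $\eta_t$ has mean zero. The left side telescopes, and its expectation is bounded by $K$ because of (A4). This proves (A7).

*Part 2.* Put $f_0=\min(g_r,\delta)$. There is a function $q\ge0$ such that

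$$|\rho|\le f_0+q,\qquad\mu(q)\le KD. \tag{A8}$$

*Proof.* Define

$$\ell(z)=(1+z^TUz)^{1/2},\qquad v=\ln(1+w^2e^\ell),\qquad\sigma=\frac{w^2e^\ell}{1+w^2e^\ell}.$$

Uniformly in $w$, we have $\mathcal N(v)\le K$ and $|\nabla^2v|\le K\sigma$. By (A3), $R_r^T\nabla v\ge c\sigma(\ell-1)$. Therefore (A7) gives

$$\mu(\sigma\ell)\le K_1\mu(\sigma)+KD$$

for some constant $K_1$. Considering separately $\ell\ge2K_1$ and $\ell<2K_1$, we see that $K_1\sigma\le\sigma\ell/2+Kw^2$. Thus $\mu(\sigma\ell)\le KD$.

Suppose that $g_r(z)>\delta$. Then $g_r\ge\delta/2$ on the ball of radius $\delta/(2L)$ about $z$, so

$$w^2\ge\|g_r\|_*^2\ge ce^{-|z|}\ge ce^{-\ell(z)} .$$

At such points $\sigma$ is bounded below, and $|\rho|\le K|z|\le K\sigma\ell$. If $|z|>\varepsilon_1/r$, then $|\rho|\le Kr|z|^2$. At all other points $|\rho|\le f_0$ by (3). Hence $q=K\sigma\ell+Kr|z|^2$ satisfies (A8).

*Part 3.* Inequality (A6) holds.

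*Proof.* We use a perturbation series, in the manner of Stroock and Varadhan [21]. Given $f_j$, let $v$ be the solution provided by Lemma 1 for $f=f_j$ and $A=A_r$. Put $f_{j+1}=|\nabla v|+|\nabla^2v|$. Then

$$\|f_{j+1}\|_\infty+[f_{j+1}]\le K_0[f_j],\qquad\|f_{j+1}\|_\nu\le K_0\|f_j\|_\nu. \tag{A9}$$

The equation for $v$ can be written as

$$f_j=\nu(f_j)-\big(\tfrac\kappa2\operatorname{tr}(S\nabla^2v)-R_r^T\nabla v\big)-\rho^T\nabla v .$$

Apply $\mu$, and use (A7) and the bound $|\rho|\le\delta+q$. We obtain

$$\mu(f_j)\le T\|f_j\|_\nu+K[f_j]D+K_0\delta\,\mu(f_{j+1}). \tag{A10}$$

Take a common value of $K_0\ge1$ in (A9) and (A10), and choose $\delta=1/(2K_0^2)$. This choice involves only $N,G,S$, as required.

Now iterate (A10). After $j$ steps the remaining term is $(K_0\delta)^j\mu(f_j)\le2^{-j}T[f_0]$, which tends to zero. Hence

$$\mu(f_0)\le2T\|f_0\|_\nu+2K[f_0]D .$$

Here $[f_0]\le\sqrt{L\delta}$. The density of $\nu$ is at most $K_0e^{-|z|}$, so $\|f_0\|_\nu\le Kw$. Together with (A8), this proves (A6). □

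**Proof of Theorem 1.** We work with the localized process. By (A5), after finitely many terms are discarded, the matrices $A_{h_t}^{-1}$ exist, are bounded, and tend to $G^{-1}$. Put $\rho_t=R(\Delta_{t-1})-A_{h_t}\Delta_{t-1}$. Then (2) gives

$$\Delta_{t-1}+G^{-1}\xi_t=A_{h_t}^{-1}\frac{\Delta_{t-1}-\Delta_t}{\gamma_t}+(G^{-1}-A_{h_t}^{-1})\xi_t-A_{h_t}^{-1}\rho_t. \tag{A11}$$

We sum over $t\le n$ and treat the three terms on the right in turn.

*Part 1.* The first sum is $o(\sqrt n)$ in mean.

*Proof.* The set $\{t\le n:h_t=r\}$ is an interval $[t_1,t_2]$, and

$$\sum_{t=t_1}^{t_2}\frac{\Delta_{t-1}-\Delta_t}{\gamma_t}=\frac{\Delta_{t_1-1}}{\gamma_{t_1}}-\frac{\Delta_{t_2}}{\gamma_{t_2}}+\sum_{t=t_1}^{t_2-1}\Big(\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\Big)\Delta_t .$$

By (A4) and the monotonicity of the gains, its mean norm is at most $K/r$. Summation over $r\ge h_n$ gives $K/h_n$. This is $o(\sqrt n)$, because Assumption 2.2 implies $n\gamma_n\to\infty$.

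*Part 2.* The second sum is $o(\sqrt n)$ in mean square.

*Proof.* Its terms are martingale differences whose second moments tend to zero.

*Part 3.* On $\Omega_0$, the third sum is $o(\sqrt n)$ in mean along the given set of integers.

*Proof.* In case (a), on $\Omega_0$ we have

$$|\rho_t|\le h_t\beta(h_t)(1+|\Delta_{t-1}|^2/h_t^2).$$

By (A4), $E\,I(\Omega_0)\sum_{t\le n}|\rho_t|\le K\sqrt n\Lambda_n(\beta)$. In case (b), Lemma 3 gives

$$E\sum_{t\le n}|\rho_t|\le K\sqrt n\Lambda_n(\omega+\tau)+K/h_n .$$

Since $P(\Omega_0)$ can be made arbitrarily close to one, the expansion follows for the original process. Assumption 2.3, which holds in both cases, then gives (5). □

**Proof of Theorem 2.** Let $\mathcal Z$ be the null image described in Lemma 2. For $b\notin\mathcal Z$, relations (A1) hold at every root at which $\Phi$ is differentiable.

*Part 1.* Statements (a) and (b) hold.

*Proof.* Put $(d,p)=(\beta,1+N/2)$ in case (a), and $(d,p)=(\omega+\tau,1)$ in case (b). By (A1) and (4), $\sum_{r\le1}d(r)^{2p}<\infty$.

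Since $\gamma_{2t}\le2^{-1/2}\gamma_t$ for large $t$, each value of $h_t$ occurs in a bounded number of blocks $I_k$. Therefore the sequence $d_k=\max_{t\in I_k}d(h_t)$ belongs to $\ell^{2p}$. By Young's inequality, so does

$$d_k^*=\sum_{j\le k}2^{(j-k)/2}d_j .$$

The sequence $a_k$ is eventually nondecreasing, so for $n\in I_k$,

$$\Lambda_n(d)\le K\sum_{j\le k}2^{(j-k)/2}\sqrt{a_j}\,d_j\le K\sqrt{a_k}\,d_k^* .$$

Choose positive numbers $\eta_k\to0$ with $\sum_k(d_k^*/\eta_k)^{2p}<\infty$. Let $\mathcal E$ be the union of the blocks for which $\sqrt{a_k}\,d_k^*>\eta_k$. For these blocks $a_k^{-p}\le(d_k^*/\eta_k)^{2p}$, so $\mathcal E$ is $p$-thin. Outside $\mathcal E$ we have $\Lambda_n(d)\to0$, and Theorem 1 applies.

*Part 2.* Statement (c) holds.

*Proof.* Apply (A2) to $\Psi=\chi\Phi$, where $\chi=1$ on a large ball. Since

$$\sum_{j\ge1}j\min(4^{-j}|\theta|^4,4^j)\le K|\theta|^2\ln(2+|\theta|),$$

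we obtain $\sum_jj\,\omega(2^{-j})^2<\infty$ at almost every $x^*$, for suitable $\varepsilon$ and $L$. Add to $\mathcal Z$ the image of the excluded points, which is null because $\Phi$ is locally Lipschitz.

Summation as in (4) gives

$$\sum_j\sqrt j\,\tau(2^{-j})\le K\big(1+E\zeta^2\sqrt{\ln(2+\zeta)}\big).$$

Since $\ln(1/h_t)$ is comparable to $\ln t$, it follows that $\omega(h_t)+\tau(h_t)=o((\ln t)^{-1/2})$. The terms of the sum defining $\Lambda_n(\omega+\tau)$ are therefore $o(t^{-1/2})$, and $\Lambda_n(\omega+\tau)\to0$. □

**Proof of Theorem 3.** Write $x=(u,y)\in\mathbb R\times\mathbb R^8$, and take

$$\Phi(u,y)=(u,\ y+W(u)),$$

where $W:\mathbb R\to\mathbb R^8$ is $1$-Lipschitz. This function is a Lipschitz bijection, and it is strongly monotone with constant $1/2$. It is differentiable wherever $W$ is, and all eigenvalues of its derivative equal one. The first coordinate $u^*$ of the root is the first coordinate of $b$.

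*Part 1.* We have $x_t\to x^*$ almost surely. Moreover,

$$\sqrt n(\bar y_n-y^*)=-\sqrt n\,M_nW+O_P(1), \tag{A12}$$

where $M_n$ is the nonrandom functional defined in (A13) below.

*Proof.* Put $\pi_t^i=\prod_{l=t+1}^i(1-\gamma_l)$ and $\alpha_t^n=\gamma_t\sum_{i=t}^{n-1}\pi_t^i$. For large $t$, the inequality $\gamma_l\ge t\gamma_t/l$ gives

$$0\le\pi_t^i\le\Big(\frac{t+1}{i+1}\Big)^{t\gamma_t}.$$

Hence $\sum_i|\pi_0^i|<\infty$, and $\gamma_t\sum_{i\ge t}|\pi_t^i|\le K$ for all $t$. For large $t$ we also have

$$\alpha_t^n\ge\sum_{i=t}^{n-1}\gamma_{i+1}\pi_t^i=1-\pi_t^n .$$

In particular, $\alpha_t^n\ge1/2$ for $n/4\le t\le n/2$ and large $n$.

The variable $u_{t-1}-u^*$ is Gaussian, with mean $\pi_0^{t-1}(u_0-u^*)$ and variance $\sigma_t^2$. The recursion $\sigma_{t+1}^2=(1-\gamma_t)^2\sigma_t^2+\gamma_t^2$ and Assumption 2.2 give $\sigma_t^2\sim\gamma_t/2=O(t^{-1/2})$. By the Borel–Cantelli lemma, $u_t\to u^*$ almost surely. The same argument applies to the part of $y_t-y^*$ generated by its initial value and its own noise. The remaining part is a weighted sum of the variables $W(u^*)-W(u_{i-1})$, and it tends to zero by the Toeplitz lemma.

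Let $\xi_t'$ denote the last eight coordinates of $\xi_t$. Solving the recursion for $y_t$, we find

$$n(\bar y_n-y^*)=\sum_{i<n}\pi_0^i(y_0-y^*)-\sum_{t<n}\alpha_t^n\big(W(u_{t-1})-W(u^*)+\xi_t'\big).$$

The right side is Lipschitz in each scalar noise variable, with a constant independent of $n$. For the first coordinate of $\xi_j$, this constant is at most $K\gamma_j\sum_{t>j}|\pi_j^{t-1}|\le K$. By the Gaussian Poincaré inequality, the variance of the right side is $O(n)$.

The means of $u_{t-1}-u^*$ are absolutely summable, so the expectation of the right side is $-nM_nW+O(1)$, where

$$M_nf=\frac1n\sum_{t_1\le t<n}\alpha_t^n\big(Ef(u^*+\sigma_tZ)-f(u^*)\big),\qquad Z\sim N(0,1). \tag{A13}$$

Here $t_1$ is a fixed large index beyond which the weights are nonnegative. This proves (A12).

Put $h=\sqrt{\gamma_n}$. For large $n$ we have $\sigma_t\le Kh\sqrt{n/t}$ for $t_1\le t<n$. Consequently,

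$$\frac1n\sum_{t_1\le t<n}\sigma_t^s\le Kh^s\quad(s=1,\tfrac32),\qquad\sigma_t\ge\frac h2\quad\Big(\frac n4\le t\le\frac n2\Big). \tag{A14}$$

*Part 2.* There is a number $Q\ge2$ with the following property. Put $r_j=Q^{-4j}$, and define $j(n)$ by $Q^{-2}<h/r_{j(n)}\le Q^2$. Let $(\epsilon_j)_{j\ge1}$ be positive, with $\sum\epsilon_j^2\le1$ and $1/2\le\epsilon_{j+1}/\epsilon_j\le2$. Then some $1$-Lipschitz $W$ satisfies

$$|M_nW|\ge c\,\epsilon_{j(n)}\sqrt{\gamma_n}\quad\text{for every }u^*\text{ and all large }n. \tag{A15}$$

*Proof.* At each scale we add an oscillation that is orthogonal to the slope already constructed. This is the device of Nash's spirals [13] and of Fournier's construction [7]. Until $Q$ is fixed, the constants below do not depend on $Q$, $(\epsilon_j)$, or $u^*$.

Identify $\mathbb R^4$ with the quaternions, and put $\mathbf n(\theta)=\mathbf i\cos\theta+\mathbf j\sin\theta$. Let $q_{-1}=q_0=1$, and for $j\ge1$ define

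$$q_j(u)=q_{j-2}(u)\big(1+\epsilon_j\mathbf n'(u/r_j)\big),\qquad D_j(u)=\epsilon_jr_j\,q_{j-2}(u)\,\mathbf n(u/r_j).$$

The quaternion norm is multiplicative, and $|1+\epsilon_j\mathbf n'|^2=1+\epsilon_j^2$. Thus $1\le|q_j|^2\le3$. The product rule gives

$$|q_j'|\le K\sum_{i\le j}\frac{\epsilon_i}{r_i}\le \frac K{r_j},\qquad|q_j''|\le \frac K{r_j^2},\qquad|D_j|\le K\epsilon_jr_j,\qquad|D_j''|\le \frac{K\epsilon_j}{r_j}.$$

Furthermore, $D_j'=q_j-q_{j-2}+\epsilon_jr_jq_{j-2}'\mathbf n(u/r_j)$. In a sum over indices of one parity, the differences $q_j-q_{j-2}$ telescope. The other terms contribute at most $K\sum_{i<j}\epsilon_i\epsilon_jr_j/r_i\le K$. Hence

$$W_0=\Big(\sum_{j\text{ odd}}D_j,\ \sum_{j\text{ even}}D_j\Big)$$

is Lipschitz with an absolute constant. We obtain $W$ by dividing by that constant.

Let $j=j(n)$. Replacing $q_{j-2}(u)$ by $q_{j-2}(u^*)$ changes $D_j(u)$ by at most $K\epsilon_jQ^{-8}|u-u^*|$. Also $E\mathbf n(\theta+sZ)=e^{-s^2/2}\mathbf n(\theta)$. Therefore, by (A14),

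$$M_nD_j=-D_j(u^*)\,\frac1n\sum_{t_1\le t<n}\alpha_t^n\big(1-e^{-\sigma_t^2/(2r_j^2)}\big)+O(\epsilon_jhQ^{-8}).$$

We have $|D_j(u^*)|\ge\epsilon_jr_j$ at every $u^*$. Keeping only the terms with $n/4\le t\le n/2$, we get

$$|M_nD_j|\ge c\epsilon_j\min(r_j,h^2/r_j)-K\epsilon_jhQ^{-8}\ge\epsilon_jh\,(cQ^{-2}-KQ^{-8}).$$

For any index $i$, the bounds on $D_i$ and $D_i''$ give

$$|ED_i(u^*+\sigma Z)-D_i(u^*)|\le K\epsilon_i\min(r_i,\sigma^2/r_i)\le K\epsilon_i\min(r_i,\sigma^{3/2}r_i^{-1/2}).$$

By (A14), $|M_nD_i|\le K\epsilon_i\min(r_i,h^{3/2}r_i^{-1/2})$. For $i=j\pm2l$ with $l\ge1$, this is at most $K4^l\epsilon_jhQ^{1-4l}$. These terms sum to at most $K\epsilon_jhQ^{-3}$.

The component of $M_nW_0$ with the parity of $j$ thus has norm at least $\epsilon_jh(cQ^{-2}-KQ^{-3})$. Fixing $Q$ large proves (A15).

*Part 3.* Statement (a) holds.

*Proof.* Discard finitely many elements of $\mathcal E$. Let $\epsilon_j^0$ be the maximum of $(n\gamma_n)^{-1/2}$ over $n\in\mathcal E$ with $j(n)=j$, or zero if there is no such $n$.

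On a block $I_k$ the gain changes by a factor of at most two, so $j(n)$ takes at most two values there. Also $n\gamma_n\ge a_k$ on $I_k$. Since $\mathcal E$ is thin, $\sum_j(\epsilon_j^0)^2<\infty$.

Choose positive $\lambda_j\to\infty$ with $\sum(\lambda_j\epsilon_j^0)^2<\infty$, and put

$$\epsilon_j=c\sum_i2^{-|i-j|}\lambda_i\epsilon_i^0 .$$

For small $c$ this sequence satisfies the conditions of Part 2. By (A15), $\sqrt n|M_nW|\ge c\lambda_{j(n)}\to\infty$ along $\mathcal E$. Now apply (A12). Assumption 2.1 holds for almost every $b$, since $W$ is differentiable almost everywhere.

*Part 4.* Statement (b) holds.

*Proof.* Choose a continuous nondecreasing function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=0$ and $\varphi(\sqrt{\gamma_n}/2)\ge(n\gamma_n)^{-1/4}$ for large $n$. Let the first coordinate of $W(u)$ be $\int_0^{|u|}\varphi(s)\,ds$, and let the others vanish. Then $W$ is continuously differentiable.

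At $u^*=0$ all terms of (A13) have a nonnegative first coordinate, and (A14) gives $|M_nW|\ge ch\varphi(h/2)$. Hence $\sqrt n|M_nW|\ge c(n\gamma_n)^{1/4}\to\infty$. □

**Proof of the Corollary.** If $\gamma_t=O(t^{-1}\ln t)$, apply Theorem 2(b). Otherwise $a_k/k$ is unbounded, and we can choose $k_i\to\infty$ with $a_{k_i}\ge2^ik_i$. The union over $i$ of the blocks $I_k$, $k_i\le k<2k_i$, is thin and has upper logarithmic density at least $1/2$. It meets every set of logarithmic density one in an infinite set, so Theorem 3(a) refutes the assertion.

The set of all positive integers is thin exactly when $\sum_t(t^2\gamma_t)^{-1}<\infty$. In that case Theorem 3(a) excludes every subsequence. In the opposite case every thin set has an infinite complement, and Theorem 2(b) applies. □

**Proof of Theorem 4.** Let $f^*$ be the convex conjugate of $f$. The vectors $b$ under consideration lie in the convex set $\operatorname{dom}f^*$, whose boundary is null.

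We use Alexandrov's theorem in its subdifferential form [18, Chap. 13]. For almost every interior point $b$, the set $\partial f^*(b)$ is a single point $x^*$, and there is a symmetric matrix $B\ge0$ such that

$$x=x^*+Bw+o(|w|)\quad\text{uniformly over }x\in\partial f^*(b+w).$$

In particular, the minimizer is unique. Take $w=\nabla f(x)-b=O(|x-x^*|)$. Then $x\in\partial f^*(b+w)$, so $x-x^*=Bw+o(|x-x^*|)$. A nonzero direction orthogonal to the range of $B$ would contradict this relation. Hence $B>0$, and $\nabla f$ is differentiable at $x^*$ with $G=B^{-1}$.

Next,

$$E_{t-1}|\Delta_t|^2\le(1+K\gamma_t^2)|\Delta_{t-1}|^2+K\gamma_t^2-2\gamma_t\Delta_{t-1}^TR(x_{t-1}). \tag{A16}$$

Since $\sum\gamma_t^2<\infty$, the Robbins–Siegmund theorem [17] shows that, almost surely, $|\Delta_t|$ converges and $\sum\gamma_t\Delta_{t-1}^TR(x_{t-1})<\infty$. The function $(x-x^*)^TR(x)$ is continuous and positive away from $x^*$, and $\sum\gamma_t=\infty$. Therefore $x_t\to x^*$, and Theorem 2(b) applies. □

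**Proof of Theorem 5.** Let $\Phi$ be the distribution function. By Lebesgue's differentiation theorem, $\Phi'(x)=p(x)>0$ almost everywhere with respect to $p(x)\,dx$. The quantile function carries Lebesgue measure on $(0,1)$ to this law. Hence, for almost every $b$, we have $\Phi'(x^*)=p(x^*)>0$, and the root is unique.

The noise $\xi_t=I(Y_t\le x_{t-1})-\Phi(x_{t-1})$ is bounded, and the argument following (A16) gives $x_t\to x^*$. Its conditional variance $\Phi(x_{t-1})(1-\Phi(x_{t-1}))$ then tends to $b(1-b)$ almost surely. Thus Assumptions 2.1 and 2.4 hold, and Theorem 2(b) applies. □
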